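# Bounded Meta-Regret in Meta-RL: Debiased Thompson Sampling with Learned Priors in Finite-Horizon MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ finite-horizon MDPs, each played for $N$ episodes, whose linear $Q^*$-parameters share an unknown Gaussian prior. Zhou, Chen and Chen (2025) bound the regret against a prior-knowing Thompson sampler by $\tilde O(\sqrt K B_N)$ for known covariance and $\tilde O(N\sqrt K B_N)$ for unknown covariance, where $B_N$ is the regret on one task. We give an algorithm whose meta-regret is bounded **uniformly in $K$**, with both mean and covariance unknown. The bound is $\tilde O(B_N)$ under a weaker form of their feature condition, and also in tabular MDPs with a reachability condition. Without either condition it is $\tilde O(NB_N)$. The proof expands the Bayes regret to second order in the prior. The first-order term averages out, and an extrapolated sampler removes the second-order term. We also construct a prior estimator that avoids the maximization bias of Bellman regression.

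## 1. Introduction

An agent that faces many related tasks can use the early ones to learn a prior for the later ones. Its *meta-regret* is the reward it loses relative to an agent that knows the prior from the start.

Zhou, Chen and Chen (2025), henceforth ZCC, formulated this problem for Gaussian priors on optimal action-value functions. They state meta-regret bounds of $\tilde O(H^4S^{3/2}\sqrt{ANK})$ for known covariance and $\tilde O(H^4S^{3/2}\sqrt{AN^3K})$ for unknown covariance. The best bounds we know of for bandits also grow as $\sqrt K$.

That rate comes from charging task $k$ for the size of the prior estimation error, which is about $k^{-1/2}$. Meta-regret, however, is an expectation of a signed difference, so errors in opposite directions cancel to first order. This lowers the cost of task $k$ to order $1/k$. Correcting the sampling distribution lowers it to order $k^{-3/2}$, which is summable.

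**Challenges.** The prior enters all $N$ episodes, so a direct bound on the curvature of the regret loses a factor $N$. The cancellation also requires a nearly unbiased prior estimate. Covariance widening introduces bias deliberately, and the maximum in a Bellman backup introduces a bias that averaging over tasks does not remove.

**Our Contributions.**

- **Bounded meta-regret.** Theorem 2 removes the factor $\sqrt K$ from ZCC's known-covariance bound and the factor $N\sqrt K$ from their unknown-covariance bound.
- **Second-order prior sensitivity.** Theorem 1 bounds the curvature of the Bayes regret by the regret itself, up to factors polylogarithmic in $N$. It covers tabular MDPs with a full prior covariance, where some posterior variances shrink very slowly.
- **Prior estimation across stages.** Proposition 1 identifies the prior from two episodes per task, without assuming that Bellman regression is unbiased.

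| Result | Setting | Covariance | Order in $K,N$ |
|---|---|---|---|
| Kveton et al. (2021) | bandit | known | $\sqrt K N^2$ |
| Peleg et al. (2022) | linear bandit | unknown | $\sqrt K B_N$ |
| ZCC, Theorem 2 | MDP | known | $\sqrt K B_N$ |
| ZCC, Theorem 3 | MDP | unknown | $N\sqrt K B_N$ |
| **Theorem 2, condition (E) or (T)** | MDP | unknown | $B_N$ |
| **Theorem 2, neither condition** | MDP | unknown | $NB_N$ |

### 1.1 Related Work and Our Distinctions

**Prior alignment.** Bastani et al. (2022) introduced prior alignment and widening, and ZCC carried both over to randomized value functions (Osband et al. 2016, Russo 2019). Peleg et al. (2022) reached $\tilde O(\sqrt{KN})$ in linear bandits with unknown covariance. Their argument aligns covariances through continuously distributed exploratory actions, whereas our action sets are finite. Like these works, we compare regrets multiplicatively by a change of measure. *We keep the sign of the first-order term and do not widen.*

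**Learned and misspecified priors.** Basu et al. (2021) bound Bayes regret with an additive $\tilde O(\sqrt{KN})$ cost of learning the prior. Simchowitz et al. (2021) show that a total-variation error $\epsilon$ in a general prior costs $\tilde O(N^2\epsilon)$. *Our comparison is with the oracle's actual reward, and our bound does not grow with $K$.*

**Score functions and debiasing.** Min et al. (2020) differentiate the value of Thompson sampling by treating sampled parameters as actions, and we use their identity. Half-sample extrapolation goes back to Quenouille (1949). Cui and Liu (2025) debias a single posterior draw using a signed combination of plug-in posteriors and rejection sampling. The last phase of our algorithm adapts their idea. *What we add is control over an adaptive sequence of $N$ draws at polylogarithmic cost in $N$.*

## 2. Problem Formulation with $Q^*$-Priors

### 2.1 Model Setup

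Tasks are i.i.d. MDPs with $S$ states, $A$ actions, horizon $H$ and a common initial distribution. Each is played for $N\ge2$ episodes. For known features $\phi_h(s,a)\in\mathbb R^M$ of norm at most one,
$$Q_h^*(s,a)=\phi_h(s,a)^\top\theta_h,\qquad \theta_h\sim\mathcal N(\theta_h^*,\Sigma_h^*).$$
Fix a known $\omega\ge2$. A Gaussian $Q^*$ is incompatible with bounded rewards, so we assume instead that reward noise is conditionally centered and $\omega$-sub-Gaussian.

We describe a prior by its natural parameters $\eta=(b_h,\Lambda_h)_{h\le H}$: the precision $\Lambda_h$ and the precision-weighted mean $b_h$. Put $\|\eta\|=\max_h(\|b_h\|+\|\Lambda_h\|_{\rm op})$ and
$$\Xi=\{\eta:\ \|b_h\|\le\omega,\ \ \omega^{-1}I\preceq\Lambda_h\preceq\omega I\ \text{ for all }h\}.$$

**Assumption 1.** The true prior $\eta^*$ satisfies $\|b_h^*\|\le\omega/2$ and $(2/\omega)I\preceq\Lambda_h^*\preceq(\omega/2)I$.

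### 2.2 TSRL⁺ and the Meta-Oracle

Fix noise parameters $\beta_n\in[1,\bar\beta]$ and write $\phi_{ih}=\phi_h(s_{ih},a_{ih})$. In episode $n$, the sampler TSRL$(\eta)$ sets $\tilde\theta_{n,H+1}=0$. For $h=H,\dots,1$ it draws $\tilde\theta_{nh}\sim\mathcal N(m_{nh},\Sigma_{nh})$, where
$$W_{nh}=\beta_n^{-1}\sum_{i<n}\phi_{ih}\phi_{ih}^\top,\qquad \Sigma_{nh}=(W_{nh}+\Lambda_h)^{-1},$$
$$m_{nh}=\Sigma_{nh}\Big[b_h+\beta_n^{-1}\sum_{i<n}\phi_{ih}\big(r_{ih}+\max_a\phi_{h+1}(s_{i,h+1},a)^\top\tilde\theta_{n,h+1}\big)\Big].$$
It then acts greedily. As in ZCC's Appendix A, the targets use the current sample. Let $f_n(\cdot\,;\eta)$ be the joint density of $\tilde\theta_n=(\tilde\theta_{nh})_h$ given the history. It is a product of $H$ explicit Gaussian densities. RLSVI is the case $\eta^0=(0,\lambda I)_h$, which we take to lie in $\Xi$.

TSRL⁺$(\eta)$ runs a *warm-up* and then TSRL$(\eta)$. The warm-up chooses Markov policies, possibly at random, and a stopping time. Both may depend on the current task's data but not on $\eta$. ZCC's warm-up runs RLSVI until the Gram matrices are well conditioned. We allow any warm-up, shared by learner and oracle.

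Let $\rho(\eta)$ be the Bayes regret of TSRL⁺$(\eta)$ on one task. The *meta-oracle* runs TSRL⁺$(\eta^*)$. If a learner has Bayes regret $\rho_k$ on task $k$, its meta-regret is
$$\mathcal R_{K,N}=\sum_{k=1}^K\big(\rho_k-\rho(\eta^*)\big).$$
We set $B_N=1+\max\{\rho(\eta^*),\rho(\eta^0)\}$.

## 3. Learning $Q^*$-Priors: The DMTSRL Algorithm

### 3.1 Estimating the Prior

We require the prior to be a smooth function of observable moments.

**Assumption 2.** There are a known statistic $Y\in\mathbb R^d$ of one task's warm-up data, a known measurable map $\Psi:\mathbb R^d\to\Xi$, and $\kappa\ge1$ such that:

1. each coordinate of $Y-\mathbb EY$ has sub-exponential norm at most $\kappa$;
2. $\Psi(\mathbb EY)=\eta^*$;
3. on $\{y:\|y-\mathbb EY\|_\infty\le1/\kappa\}$, the map $\Psi$ is $C^3$ and its first three derivatives have norm at most $\kappa$, with $\mathbb R^d$ carrying the sup norm.

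**Proposition 1.** *Under Assumption 1, Assumption 2 holds in each of the following cases.*

*(i) The warm-up yields estimates $\ddot\theta_h$ that are unbiased given $\theta_h$, with sub-Gaussian errors of known covariance $\ddot\Sigma_h$. Then $d\le2HM^2$, and $\kappa$ is polynomial in $M$, $\omega$ and the sub-Gaussian norm.*

*(ii) The transition model $P$ and $\theta_1,\dots,\theta_H$ are mutually independent, and the first two warm-up episodes follow a fixed policy with $\mathbb E[\phi_{1h}\phi_{1h}^\top\mid P]\succeq\lambda_eI$ almost surely for all $h$. The law of $P$ and the reward noise laws may be unknown. Then $\kappa$ and $d$ do not depend on $K$ or $N$.*

Case (i) is the premise on which ZCC build and analyze their unknown-covariance algorithm. It can fail for Bellman regression. Take $H=2$, one state, two tabular actions and Gaussian noise, and try each action once per stage. The first-stage error has mean $\mathbb E[\max_a\ddot\theta_2(a)-\max_a\theta_2(a)]$, which is positive by Jensen's inequality. Case (ii) does not need that premise.

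### 3.2 Debiased Meta Thompson Sampling

For a set $\mathcal I$ of past tasks, let $\hat\eta(\mathcal I)=\Psi\big(|\mathcal I|^{-1}\sum_{i\in\mathcal I}Y^{(i)}\big)$.

**Algorithm DMTSRL$(K_0,K_1)$.** On task $k$:

1. **Prior-free phase** ($k\le K_0$). Run TSRL⁺$(\eta^0)$.
2. **Plug-in phase** ($K_0<k\le K_1$). Run TSRL⁺$(\hat\eta(\{1,\dots,k-1\}))$.
3. **Extrapolated phase** ($k>K_1$). Put $j=\lfloor(k-1)/(2N)\rfloor$ and fix disjoint blocks $\mathcal I_1,\dots,\mathcal I_N$ of $2j$ past tasks. Let $\mathcal I_n'$ be the first half of $\mathcal I_n$. Run the warm-up. In each later episode $n$:
   - set $f=f_n(\cdot\,;\hat\eta(\mathcal I_n))$ and $f'=f_n(\cdot\,;\hat\eta(\mathcal I'_n))$;
   - draw $\tilde\theta_n\sim f$ and accept it with probability $\big(1-f'(\tilde\theta_n)/(2f(\tilde\theta_n))\big)_+$, repeating until acceptance;
   - act greedily with respect to the accepted draw.

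The accepted draw has density proportional to $(2f-f')_+$. Each proposal succeeds with probability at least $1/2$.

## 4. Theory: Meta-Regret Analysis

The dependence on $N$ improves under either of two conditions. Each must hold for almost every task, every deterministic Markov policy $\pi$, and every $h$.

- **(E) Excitation:** $\mathbb E^\pi[\phi_h(s_h,a_h)\phi_h(s_h,a_h)^\top]\succeq\lambda_0I$.
- **(T) Tabular reachability:** $\phi_h(s,a)$ is the unit vector $e_{(s,a)}\in\mathbb R^{SA}$, and $\mathbb P^\pi(s_h=s)\in\{0\}\cup[\gamma,1]$ for all $s$.

ZCC assume $\phi_h(s,a)\phi_h(s,a)^\top\succeq\lambda_0I$ for all $(h,s,a)$. This implies (E), but it also forces $M=1$. Condition (E) allows any $M$. It holds, for example, if all initial and transition probabilities are bounded below and every policy's features span $\mathbb R^M$. Condition (T) holds whenever the nonzero initial and transition probabilities are bounded below.

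Put $p=\log(NHM\omega^2)\ge2$. We write $c$ for constants polynomial in $(M,\omega)$ alone. Constants $C$ may also depend on $H,S,A$ and the features, and polynomially on $\kappa,d,1/\lambda_0$. Neither depends on $K$, $N$ or $(\beta_n)$.

Let $D$ bound the $L^{4p}$ norm of $1+\|m_{nh}\|$ under TSRL⁺$(\eta)$, uniformly in $n$, $h$ and $\eta\in\Xi$. By Lemma 1, one can take $D=C\sqrt p$. With sufficiently large constants, define
$$\Gamma=\begin{cases}c\,p^4D^2HN&\text{in general},\\ c\,p^5D^2H\bar\beta/\lambda_0&\text{under (E)},\\ C\,p^{10}\bar\beta/\gamma&\text{under (T)}.\end{cases}$$

**Theorem 1 (Prior sensitivity).** *Under Assumption 1 there is a linear functional $g$ with $|g(\Delta)|\le\sqrt\Gamma\,\|\Delta\|(1+\rho(\eta^*))$ such that*
$$|\rho(\eta^*+\Delta)-\rho(\eta^*)-g(\Delta)|\le2\Gamma\|\Delta\|^2(1+\rho(\eta^*))$$
*whenever $\eta^*+\Delta\in\Xi$ and $\|\Delta\|\le\Gamma^{-1/2}$. Under (T), if all precisions are restricted to be diagonal, the constant in $\Gamma$ is polynomial in $H,S,A,\omega$.*

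**Theorem 2 (Bounded meta-regret).** *Let Assumptions 1 and 2 hold. Take $K_0=\lceil c\kappa^4\Gamma(p+\log(d\kappa\Gamma))\rceil$ and $K_1=\max\{K_0,\lceil CN^8\rceil\}$, with sufficiently large constants. For every $K$, DMTSRL satisfies*
$$\mathcal R_{K,N}\le\Big[\min(K,K_0)+c\,\kappa^4\,\Gamma\log^2(2d)\,\log\min(K,K_1)\Big]B_N+2.$$
*In particular, suppose $\bar\beta$ and $\kappa$ are polylogarithmic in $N$ and the other problem parameters are fixed. Then*
$$\sup_{K\ge1}\mathcal R_{K,N}=\begin{cases}\tilde O(B_N)&\text{under (E) or (T)},\\ \tilde O(NB_N)&\text{in general},\end{cases}$$
*where $\tilde O$ hides no dependence on $K$.*

The next statement needs no premise about estimators or single-task regret.

**Corollary 1.** *Suppose Assumption 1 and (E) hold, and $P,\theta_1,\dots,\theta_H$ are independent. Let the warm-up be two uniformly random episodes, optionally followed by RLSVI episodes. If $\bar\beta$ is polylogarithmic in $N$, then $\sup_K\mathcal R_{K,N}=\tilde O(\sqrt N)$.*

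**Comparison with ZCC.** Their $\tilde O$ absorbs $M$, $\beta$, the eigenvalue bounds and $\log K$, and they use the per-task rate $B_N=\tilde O(H^3S^{3/2}\sqrt{AN})$. With these conventions, their feature condition and their premise (i), Theorem 2 reads
$$\mathcal R_{K,N}=\tilde O\big(D^2H^4S^{3/2}\sqrt{AN}\big),\qquad K_0=\tilde O(D^2H).$$
Their unknown-covariance algorithm needs $\tilde O(H^2N^2)$ prior-free tasks. The factor $D$ does not appear in their analysis, which models each regression target as $\phi^\top\theta_h$ plus Gaussian noise.

**Scope.** We analyze the actual Bellman recursion, so our general bounds on $D$ and $C$, and on $\kappa$ in case (ii), can be exponential in $H$. We bound $B_N$ itself only under (E). Elsewhere the guarantee is relative to $B_N$, as in Peleg et al. (2022). The threshold $K_1$ is large and not optimized. Omitting the third phase gives the same bound with $\log K$ in place of $\log\min(K,K_1)$.

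## 5. Conclusion

The total cost of not knowing a Gaussian $Q^*$-prior can be bounded independently of the number of tasks. Under excitation or tabular reachability, it is at most the regret of a number of tasks polylogarithmic in $N$. We leave open whether the factor $N$ is necessary for general features, and whether the prior can be estimated with constants polynomial in $H$.

---

## Appendix A. Preliminary Bounds

For random variables, $\|\cdot\|_q$ denotes the $L^q$ norm. We use the following facts, where $q\ge2$, the $a_i$ are martingale differences, and $c_0,c_1>0$ are absolute constants.

- **(F1)** (Burkholder 1988) $q^{-1}\|(\sum a_i^2)^{1/2}\|_q\le\|\sum a_i\|_q\le q\|(\sum a_i^2)^{1/2}\|_q$.
- **(F2)** (Hitczenko 1990) $\|\sum a_i\|_q\le c_0q\big(\|(\sum\mathbb E_{i-1}a_i^2)^{1/2}\|_q+\|\max_i|a_i|\|_q\big)$.
- **(F3)** (Garsia 1973) If $X_i\ge0$, then $\|\sum\mathbb E_{i-1}X_i\|_q\le q\|\sum X_i\|_q$.
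- **(F4)** (Tropp 2011) If adapted $M\times M$ matrices satisfy $0\preceq X_i\preceq I$ and $\mathbb E_{i-1}X_i\succeq\lambda_0I$, then $\mathbb P(\lambda_{\min}(\sum_{i\le j}X_i)\le\lambda_0j/2)\le Me^{-\lambda_0j/8}$.
- **(F5)** (Bernstein's inequality; Vershynin 2018) Let $\varepsilon_j$ be the average of $j$ independent copies of $Y-\mathbb EY$. Then $\mathbb P(\|\varepsilon_j\|_\infty>u)\le2d\exp(-c_1j\min\{u^2/\kappa^2,u/\kappa\})$. Hence $\mathbb E\|\varepsilon_j\|_\infty^i\le c(\kappa\log(2d)/\sqrt j)^i$ for $i\le3$.

Write $\tilde\theta_{nh}=m_{nh}+\xi_{nh}$, where $\xi_{nh}=\Sigma_{nh}^{1/2}Z_{nh}$ and $Z_n=(Z_{nh})_h$ is standard Gaussian. Put
$$\bar r_n=1+\max_{i<n,\,h}|r_{ih}|,\qquad\Theta_n=\bar r_n+\|Z_n\|,\qquad\varsigma_{nh}=\|\Sigma_{nh}\|_{\rm op}\le\omega.$$

**Lemma 1.** *There is $\chi$, depending only on the features and $\omega$, such that for every history, $\eta\in\Xi$ and real numbers $y_i$,*
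$$\Big\|\Sigma_{nh}\beta_n^{-1}\sum_{i<n}\phi_{ih}y_i\Big\|\le\chi\max_i|y_i|.\tag{1}$$
*Moreover, $\|m_{nh}\|+\|\tilde\theta_{nh}\|\le C\Theta_n$ and $\|\bar r_N\|_q\le c\sqrt{q+p}$.*

*Proof.* The vector $u=(W_{nh}+I)^{-1}\beta_n^{-1}\sum_i\phi_{ih}y_i$ is a weighted least-squares solution of the equations $\phi_{ih}^\top u=y_i$ and $u_1=\dots=u_M=0$. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of the solutions of the nonsingular $M\times M$ subsystems (Ben-Tal and Teboulle 1990). Only finitely many coefficient matrices can occur, so $\|u\|\le\chi_0\max_i|y_i|$ with $\chi_0$ depending only on the features. The vector in (1) equals $u+\Sigma_{nh}(I-\Lambda_h)u$, so $\chi=(1+\omega^2)\chi_0$ works.

By (1), $\|m_{nh}\|\le\omega^2+\chi(\bar r_n+\|\tilde\theta_{n,h+1}\|)$. Backward induction gives the second claim. Mean rewards are bounded by $2\max_h\|\theta_h\|$, so the last claim follows from the maximal inequality for sub-Gaussian variables. ∎

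Fix a direction $\Delta=(\Delta_h^b,\Delta_h^\Lambda)_h$ with $\|\Delta\|=1$, and let $\eta_t=\eta+t\Delta\in\Xi$. Given the history and the later-stage samples, the $h$th factor of $f_n$ is an exponential family with natural parameter affine in $t$. Its logarithmic derivative is
$$\ell_{nh}=(\Delta_h^b-\Delta_h^\Lambda m_{nh})^\top\xi_{nh}-\tfrac12\big(\xi_{nh}^\top\Delta_h^\Lambda\xi_{nh}-\operatorname{tr}(\Delta_h^\Lambda\Sigma_{nh})\big).\tag{2}$$
Also, $-\partial_t\ell_{nh}$ and $-\partial_t^2\ell_{nh}$ are the conditional second and third moments of $\ell_{nh}$. Lemma 1 therefore gives
$$\ell_n^{(i)}:=\partial_t^if_n/f_n,\qquad|\ell_n^{(i)}|\le C\Theta_n^{2i}\qquad(i=1,2,3).\tag{3}$$
In warm-up episodes we set all these scores to zero.

## Appendix B. Proof of Theorem 1

### B.1 Reduction to score moments

Let $\mathcal F_n$ be generated by the task and the states, actions and rewards of episodes $1,\dots,n$. It does not contain the samples. Define
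$$G=\sum_{n,h}\big(V_h^*(s_{nh})-Q_h^*(s_{nh},a_{nh})\big),\qquad\bar G=2N\sum_h\|\theta_h\|.$$
Then $0\le G\le\bar G$ and $\|\bar G\|_2\le NHM\omega^2=e^p$. Telescoping the Bellman equations gives $\rho(\eta_t)=\mathbb E_tG$, where $\mathbb E_t$ refers to TSRL⁺$(\eta_t)$.

The likelihood $L_t$ of the task, samples and data depends on $t$ only through the factors $f_n$ after the warm-up. Thus $T_i=\partial_t^iL_t/L_t$ satisfies
$$T_1=\sum_{n,h}\ell_{nh},\qquad T_2=T_1^2+\sum_{n,h}\partial_t\ell_{nh}=\sum_{n\ne n'}\ell_n^{(1)}\ell_{n'}^{(1)}+\sum_n\ell_n^{(2)}.\tag{4}$$
By (3), $\mathbb E_t[G|T_i|]$ is bounded in $t$. Fubini's theorem shows that $t\mapsto\rho(\eta_t)$ has an absolutely continuous derivative and that, almost everywhere,
$$\partial_t^i\rho=\mathbb E_t[G\bar T_i],\qquad\bar T_i=\mathbb E_t[T_i\mid\mathcal F_N]\qquad(i=1,2).$$
Hölder's inequality and interpolation give
$$|\partial_t^i\rho|\le\|G\|_1^{1-2/p}\|G\|_2^{2/p}\|\bar T_i\|_p\le e^2(1+\rho)\|\bar T_i\|_p.$$

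It therefore suffices to prove, uniformly over $\Xi$ and unit directions, that
$$e^4\|\bar T_1\|_p^2\le\Gamma,\qquad e^2\|\bar T_2\|_p\le\Gamma.\tag{5}$$
Indeed, (5) gives $|\partial_t\rho|\le\sqrt\Gamma(1+\rho)$ and $|\partial_t^2\rho|\le\Gamma(1+\rho)$. By Grönwall's inequality, $1+\rho\le e(1+\rho(\eta^*))$ within distance $\Gamma^{-1/2}$ of $\eta^*$. Taylor's formula then proves the theorem with $g(\Delta)=\mathbb E_{\eta^*}[GT_1]$, which is linear in $\Delta$ by (2).

### B.2 The general case and condition (E)

By (2), Hölder's inequality and Gaussian moment bounds, $\|\ell_{nh}\|_{2p}\le cpD\|\varsigma_{nh}\|_{2p}^{1/2}$. The $\ell_{nh}$ are martingale differences in the order in which the samples are drawn. Also $\|\partial_t\ell_{nh}\|_p\le\|\ell_{nh}\|_{2p}^2$ by Jensen's inequality. Hence (F1) and (4) give
$$\|T_1\|_{2p}^2+\|T_2\|_p\le cp^4D^2\sum_{n,h}\|\varsigma_{nh}\|_{2p}.$$
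Conditional expectation contracts $L^p$ and $\varsigma_{nh}\le\omega$, so (5) holds in the general case.

Under (E), apply (F4) conditionally on the task. For $j\ge1$ and $q\ge2$,
$$\|\varsigma_{j+1,h}\|_q\le\frac{2\bar\beta}{\lambda_0j}+\omega Me^{-\lambda_0j/(8q)}.\tag{6}$$
Thus $\sum_n\|\varsigma_{nh}\|_{2p}\le cp\bar\beta/\lambda_0$, which proves (5) under (E).

### B.3 Condition (T)

Here a rarely visited pair keeps a large posterior variance, so its samples remain sensitive to the prior. We show that little of this sensitivity reaches the trajectory.

Fix an episode $n$ after the warm-up and condition on $\mathcal F_{n-1}$. We drop the index $n$ until Lemma 3 has been proved. For $x=(h,s,a)$, let $l_x$ be its visit count and put $\sigma_x^2=(1+l_x/\beta_n)^{-1}$. Let $\hat r_h,\hat P_h$ be the empirical rewards and transitions, with zero rows at unvisited pairs. Define
$$Q_h=\tilde\theta_h,\qquad y_h=\hat r_h+\hat P_h\max_aQ_{h+1}(\cdot,a),\qquad U_h=Q_h-y_h.$$
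The map $Q\mapsto U$ is a triangular bijection with unit Jacobian, and it does not involve $\eta$. We may therefore regard $f$ as the density of $U$. We have
$$m_h=\Sigma_h(W_hy_h+b_h),\qquad\xi_h=U_h-\Sigma_h(b_h-\Lambda_hy_h).$$

The vector $Q$ is Lipschitz and piecewise affine in $U$. Ties between actions lie in a finite union of hyperplanes that does not depend on $t$. We differentiate off these hyperplanes, write $\partial_x=\partial/\partial U_x$, and let $\pi$ be the greedy policy.

**Lemma 2.** *For $i=1,2$, there is a decomposition $\ell^{(i)}=\sum_x\delta_x^{(i)}$ with*
$$\mathbb E[\delta_x^{(i)}\mid U_{-x}]=0,\qquad|\delta_x^{(i)}|\le C\sigma_x\Theta^4.$$

*Proof. Step 1: a continuity equation.* Let $(\hat P_h^\pi u)(s,a)=\sum_{s'}\hat P_h(s'\mid s,a)\,u(s',\pi_{h+1}(s'))$. Starting from $\zeta_H=0$, define backward
$$v_h=\Sigma_h\big[\Delta_h^b-\tfrac12\Delta_h^\Lambda(Q_h+m_h)-\Lambda_h\zeta_h\big],\qquad\zeta_{h-1}=\hat P_{h-1}^\pi(v_h+\zeta_h).\tag{7}$$
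Let $\mathcal D=\partial_t+\sum_xv_x\partial_x$. Backward induction gives $\mathcal Dy_h=\zeta_h$ and $\mathcal DQ_h=v_h+\zeta_h$. Since $\Sigma_hW_h=I-\Sigma_h\Lambda_h$,
$$\mathcal Dm_h=\zeta_h+\Sigma_h(\Delta_h^b-\Delta_h^\Lambda m_h-\Lambda_h\zeta_h),\qquad\mathcal D\xi_h=-\tfrac12\Sigma_h\Delta_h^\Lambda\xi_h.$$
It follows that $\mathcal D(\xi_h^\top\Sigma_h^{-1}\xi_h)=0$, and so $\mathcal D\log f=\frac12\sum_h\operatorname{tr}(\Sigma_h\Delta_h^\Lambda)$.

In (7), $v_h$ depends on $U_h$ only through $Q_h$. Hence $\sum_x\partial_xv_x=-\frac12\sum_h\operatorname{tr}(\Sigma_h\Delta_h^\Lambda)$. Together these identities give $\partial_tf=-\sum_x\partial_x(fv_x)$. Differentiating once more in $t$ yields
$$\partial_t^if=-\sum_x\partial_x(fu_x^{(i)}),\qquad u^{(1)}=v,\quad u^{(2)}=\ell^{(1)}v+\partial_tv.$$
Set $\delta_x^{(i)}=-\partial_x(fu_x^{(i)})/f$.

*Step 2: conditional means.* Let $x$ belong to stage $h$ and vary only $U_x$. The greedy actions at later stages do not change, so $v_h$ and $\partial_tv_h$ are affine along this line. Thus $fu_x^{(i)}$ is continuous, piecewise smooth, and vanishes at both ends of the line. Its derivative integrates to zero, which proves $\mathbb E[\delta_x^{(i)}\mid U_{-x}]=0$.

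*Step 3: size.* The identity $(W_h+I)\Sigma_h=I+(I-\Lambda_h)\Sigma_h$ shows that row $x$ of $\Sigma_h$ has norm at most $c\sigma_x^2$. The same then holds for $\partial_t\Sigma_h=-\Sigma_h\Delta_h^\Lambda\Sigma_h$.

The vectors $Q_h,m_h,\xi_h$ and $\partial_tm_h=\Sigma_h(\Delta_h^b-\Delta_h^\Lambda m_h)$ have norm at most $C\Theta$ and $U$-gradient at most $C$. By backward induction, so do the bracket in (7) and its $t$-derivative. From (2), $|\ell^{(1)}|\le C\Theta^2$ and $|\partial_x\ell^{(1)}|\le C\Theta$. Consequently
$$|u_x^{(i)}|+|\partial_xu_x^{(i)}|\le C\sigma_x^2\Theta^3.$$
Finally,
$$\partial_x\log f=-(\Sigma_h^{-1/2}Z_h)_x-\sum_{h'<h}\xi_{h'}^\top\Lambda_{h'}\,\partial_xy_{h'}.$$
Since $(\Sigma_h^{-1})_{xx}\le\omega/\sigma_x^2$, this is at most $C\Theta/\sigma_x$ in absolute value. Substituting into $\delta_x^{(i)}=-\partial_xu_x^{(i)}-u_x^{(i)}\partial_x\log f$ completes the proof. ∎

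Let $R=R(U)$ be the set of triples that $\pi$ visits with positive probability in the true task.

**Lemma 3.** *For $i=1,2$,*
$$\mathbb E\big[\mathbb E[\ell^{(i)}\mid R]^2\big]\le C(\bar r+\sqrt p)^8\Big(\frac1N+\sum_x\sigma_x^2\,\mathbb P(x\in R)\Big).$$

*Proof.* We resample one coordinate, in the manner of Efron and Stein (1981). Obtain $U'$ from $U$ by redrawing $U_x$ from its conditional law given $U_{-x}$, and put $R'=R(U')$.

We claim that $R=R'$ almost surely on $\{x\notin R\cup R'\}$. By symmetry, assume $U_x'\le U_x$, so that $Q'\le Q$ everywhere. We show by backward induction that $Q'=Q$ on $R$.

Take a triple in $R$ at stage $h$. Each of its empirical successors $s'$ is a possible true successor, so $(h+1,s',\pi_{h+1}(s'))\in R$. The induction hypothesis and $Q'\le Q$ then give $\max_aQ'_{h+1}(s',a)=\max_aQ_{h+1}(s',a)$. The triple is not $x$, so its $Q$-value is unchanged. This completes the induction.

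The two greedy policies therefore agree at every state that $\pi$ reaches, which proves the claim. In particular, $\mathbb P(R\ne R')\le2\mathbb P(x\in R)$.

Write $\delta=\delta_x^{(i)}$. For a possible value $R_0$ of $R$, let $J=\mathbf 1\{R=R_0\}-\mathbf 1\{R'=R_0\}$. Lemma 2 gives $\mathbb E[\delta\mathbf 1\{R'=R_0\}]=0$. By Cauchy–Schwarz,
$$\big(\mathbb E[\delta\mathbf 1\{R=R_0\}]\big)^2=(\mathbb E[\delta J])^2\le2\,\mathbb P(R=R_0)\,\mathbb E[\delta^2|J|].$$
Dividing by $\mathbb P(R=R_0)$ and summing over $R_0$ gives
$$\mathbb E\big[\mathbb E[\delta\mid R]^2\big]\le4\,\mathbb E[\delta^2\mathbf 1\{R\ne R'\}].$$
We have $\|Z\|\le C\sqrt p$ outside an event of probability $N^{-2}$. Using Cauchy–Schwarz on that event, the right side is at most $C\sigma_x^2(\bar r+\sqrt p)^8(\mathbb P(x\in R)+1/N)$. Combining the $HSA$ terms proves the lemma. ∎

**Summing over episodes.** Put $\bar\ell_n^{(i)}=\mathbb E[\ell_n^{(i)}\mid\mathcal F_n]$. These are martingale differences. Let $X_n$ be the sum of $\sigma_x^2$ over the triples visited in episode $n$, with counts taken before that episode. Then
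$$\sum_nX_n\le HSA\big(1+\bar\beta(1+\log N)\big)\le C\bar\beta p.$$

Given $\mathcal F_{n-1}$, the data of episode $n$ depend on $U$ only through $R$. By (T), each $x\in R$ is visited with probability at least $\gamma$. Jensen's inequality and Lemma 3 give
$$\mathbb E_{n-1}(\bar\ell_n^{(i)})^2\le C(\bar r_N+\sqrt p)^8\big(N^{-1}+\gamma^{-1}\mathbb E_{n-1}X_n\big).$$
By Hölder's inequality, Lemma 1 and (F3), the sum of these conditional variances has $L^p$ norm at most $Cp^6\bar\beta/\gamma$. By (3), $\|\max_n|\bar\ell_n^{(i)}|\|_{2p}\le CN^{1/(2p)}p^2\le Cp^2$. Hence (F2) yields
$$\Big\|\sum_n\bar\ell_n^{(i)}\Big\|_{2p}\le Cp^4\sqrt{\bar\beta/\gamma}\qquad(i=1,2).\tag{8}$$

Given the task, the joint law of samples and data factors over episodes, and each factor contains the sample of only one episode. Given $\mathcal F_N$, the samples are therefore independent, and the $n$th has the same law as it does given $\mathcal F_n$. So (4) gives
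$$\bar T_1=\sum_n\bar\ell_n^{(1)},\qquad\bar T_2=\bar T_1^2-\sum_n(\bar\ell_n^{(1)})^2+\sum_n\bar\ell_n^{(2)}.$$
Now (8) and (F1) prove (5) with $\Gamma=Cp^{10}\bar\beta/\gamma$.

**Diagonal precisions.** Constants can compound across stages only in the recursion for $m_h$, and in (7) and its derivatives. We have
$$v_h+\zeta_h=\Sigma_hW_h\zeta_h+\Sigma_h\big[\Delta_h^b-\tfrac12\Delta_h^\Lambda(Q_h+m_h)\big].$$
Thus each recursion passes its next-stage input through a substochastic matrix and then through $\Sigma_hW_h$. For diagonal $\Lambda_h$, the latter is diagonal with entries in $[0,1]$. The recursions are then nonexpansive in the sup norm, so all constants are polynomial in $H,S,A,\omega$. This completes the proof of Theorem 1. ∎

## Appendix C. Proof of Theorem 2

Every task uses the same warm-up, so the statistics $Y^{(k)}$ are i.i.d. The prior-free phase contributes at most $\min(K,K_0)B_N$.

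### C.1 The plug-in phase

Let $\varepsilon=\varepsilon_{k-1}$ and $\hat\eta=\Psi(\mathbb EY+\varepsilon)$. Task $k$ is independent of $\hat\eta$, so $\rho_k=\mathbb E\rho(\hat\eta)$. Put
$$\alpha=g\big(\Psi'(\mathbb EY)\varepsilon\big),\qquad\mathcal E=\{\kappa\sqrt\Gamma\,\|\varepsilon\|_\infty\le1\}.$$
Since $g$ is linear, $\mathbb E\alpha=0$.

On $\mathcal E$, Assumption 2 gives
$$\|\hat\eta-\eta^*\|\le\kappa\|\varepsilon\|_\infty\le\Gamma^{-1/2},\qquad\|\hat\eta-\eta^*-\Psi'(\mathbb EY)\varepsilon\|\le\kappa\|\varepsilon\|_\infty^2.$$
Theorem 1 then yields $|\rho(\hat\eta)-\rho(\eta^*)-\alpha|\le3\kappa^2\Gamma B_N\|\varepsilon\|_\infty^2$.

Off $\mathcal E$, we have $|\rho(\hat\eta)-\rho(\eta^*)|\le e^p$ and
$$|\alpha|\le\kappa\sqrt\Gamma B_N\|\varepsilon\|_\infty\le\kappa^2\Gamma B_N\|\varepsilon\|_\infty^2.$$
Taking expectations and applying (F5),
$$|\rho_k-\rho(\eta^*)|\le\frac{c\,\kappa^4\Gamma\log^2(2d)\,B_N}{k-1}+2d\,e^p\exp\Big(-\frac{c_1(k-1)}{\kappa^4\Gamma}\Big).$$
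Summed over $K_0<k\le\min(K,K_1)$, the first terms give the logarithmic term in the theorem. By the choice of $K_0$, the second terms sum to at most $1$.

### C.2 The extrapolated phase

Fix a history before episode $n$. Let $\bar f_n$ be the density of the accepted draw, averaged over the block $\mathcal I_n$.

**Lemma 4.** $\ \int|\bar f_n-f_n(\cdot\,;\eta^*)|\le C\bar r_n^6j^{-3/2}$.

*Proof.* Put $F(\varepsilon)=f_n(\cdot\,;\Psi(\mathbb EY+\varepsilon))$. By (3), polarization and the chain rule, the first three derivatives of $F$ have $L^1$ norm at most $C\bar r_n^6$ on $\{\|\varepsilon\|_\infty\le1/\kappa\}$. On that ball,
$$\int\big|F(\varepsilon)-F(0)-F'(0)\varepsilon-\tfrac12F''(0)[\varepsilon,\varepsilon]\big|\le C\bar r_n^6\|\varepsilon\|_\infty^3.$$
After enlarging $C$, this also holds outside the ball, because $F(\varepsilon)$ is a probability density and $\kappa\|\varepsilon\|_\infty>1$ there.

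We have $\mathbb E\varepsilon_j=0$ and $\operatorname{Cov}(\varepsilon_j)=\operatorname{Cov}(Y)/j$. By (F5), there is a function $\psi$, independent of $j$, such that
$$\int\big|\mathbb EF(\varepsilon_j)-F(0)-\psi/j\big|\le C\bar r_n^6j^{-3/2}.$$
Apply this with sample sizes $2j$ and $j$. The terms in $\psi$ cancel, leaving
$$\int\big|\mathbb E[2f-f']-F(0)\big|\le C\bar r_n^6j^{-3/2}.\tag{9}$$

It remains to account for taking the positive part. Let $\nu=\int(f'-2f)_+$. The accepted density is $(2f-f')_+/(1+\nu)$, which is within $2\nu$ of $2f-f'$ in $L^1$. On $\{f'\ge2f\}$ we have $f'\le c\,((f')^{1/3}-f^{1/3})^3$.

Along the segment joining the two estimated priors, $\partial_tf_n^{1/3}=\frac13\ell_n^{(1)}f_n^{1/3}$. Minkowski's inequality in $L^3$ and (3) give
$$\nu\le c\int\big|(f')^{1/3}-f^{1/3}\big|^3\le C\bar r_n^6\,\|\hat\eta(\mathcal I_n)-\hat\eta(\mathcal I_n')\|^3.$$
Since $\Xi$ is bounded, $\|\Psi(\mathbb EY+\varepsilon)-\eta^*\|\le C\|\varepsilon\|_\infty$ for every $\varepsilon$. Thus $\mathbb E\nu\le C\bar r_n^6j^{-3/2}$ by (F5). Together with (9), this proves the lemma. ∎

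The block $\mathcal I_n$ is used only in episode $n$. It is therefore independent of task $k$ and of the history before that episode. After averaging over past tasks, the learner is exactly the algorithm that samples from $\bar f_n$ in episode $n$.

Run this algorithm and the oracle on the same task with the same warm-up. Couple their samples maximally for as long as the two runs agree. By Lemma 4, the conditional probability that they ever disagree, given the task, is at most $CNj^{-3/2}\,\mathbb E_{\eta^*}[\bar r_N^6\mid\text{task}]$.

Both runs satisfy $0\le G\le\bar G$, and $\bar G$ depends only on the task. Since $j\ge k/(4N)$,
$$|\rho_k-\rho(\eta^*)|\le CNj^{-3/2}\,\mathbb E_{\eta^*}[\bar G\,\bar r_N^6]\le CN^{7/2}p^3k^{-3/2}\le CN^4k^{-3/2}.$$
The sum over $k>K_1$ is at most $CN^4K_1^{-1/2}\le1$. Adding the three phases proves Theorem 2. ∎

## Appendix D. Proof of Proposition 1

In both cases, $\Psi$ returns $\eta^0$ whenever the formulas below are undefined or give a value outside $\Xi$.

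**Case (i).** Take $Y=(\ddot\theta_h,\ \ddot\theta_h\ddot\theta_h^\top-\ddot\Sigma_h)_h$. Its coordinates are sub-exponential, and its $h$th block has mean $(\theta_h^*,\ \Sigma_h^*+\theta_h^*\theta_h^{*\top})$. Let $\Psi$ send a block $(\mu,X)$, with $X$ symmetrized, to $(\Lambda\mu,\Lambda)$, where $\Lambda=(X-\mu\mu^\top)^{-1}$.

By Assumption 1, on a ball of radius $1/c$ around $\mathbb EY$ this map takes values in $\Xi$ and has derivatives bounded by $c$. It acts separately on each stage, so $\kappa$ does not depend on $H$.

**Case (ii).** Fix $h$. Let $x,\phi,r$ be the state–action pair, feature and reward at stage $h$ of episode 1. Let $z\in\mathbb R^S$ be the indicator vector of the next state, with $z=0$ if $h=H$. Primes refer to episode 2. Define
$$X_h=\phi\,(\phi^\top,r,z^\top),\qquad Y=(X_h,\ X_h\otimes X_h')_h.$$
Each coordinate is a product of at most two sub-Gaussian variables, and is therefore sub-exponential.

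Let $\bar V$ and $\Omega$ be the mean and covariance of the vector $V_{h+1}^*$, both zero if $h=H$. They are Gaussian integrals of known functions of polynomial growth. Hence they are known $C^\infty$ functions of $(\theta_{h+1}^*,\Sigma_{h+1}^*)$ wherever the covariance is positive definite.

Put $\tau=r+z^\top\bar V-\phi^\top\theta_h^*$, and let $P_x$ be the transition row at $x$. The Bellman equation gives
$$\mathbb E[\tau\mid\text{task},x]=\phi^\top(\theta_h-\theta_h^*)-P_x(V_{h+1}^*-\bar V).$$
The two episodes are independent given the task. Because their policy is fixed, $(P,x,x')$, $\theta_h$ and $\theta_{h+1}$ are mutually independent. Therefore $\mathbb E[\phi\tau]=0$ and
$$\mathbb E[\tau\tau'\mid P,x,x']=\phi^\top\Sigma_h^*\phi'+P_x\Omega P_{x'}^\top.$$
The last term equals $\mathbb E[z^\top\Omega z'\mid P,x,x']$. We obtain two linear systems:
$$\mathbb E[\phi\phi^\top]\,\theta_h^*=\mathbb E[\phi(r+z^\top\bar V)],$$
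$$\mathbb E[\phi\phi^\top\,\Sigma_h^*\,\phi'\phi'^\top]=\mathbb E\big[\phi\phi'^\top(\tau\tau'-z^\top\Omega z')\big].$$
With $J=\mathbb E[\phi\phi^\top\mid P]$, their coefficient matrices are $\mathbb EJ\succeq\lambda_eI$ and $\mathbb E[J\otimes J]\succeq\lambda_e^2I$. Given $\bar V$, $\Omega$ and $\theta_h^*$, every expectation displayed is a linear function of $\mathbb EY$.

Define $\Psi(y)$ by replacing $\mathbb EY$ with $y$ and solving the two systems for $h=H,\dots,1$. Symmetrize each covariance as it is computed, and convert the result to natural parameters. Then $\Psi(\mathbb EY)=\eta^*$.

Every admissible $\mathbb EY$ lies in the set of $y$ with $\|y\|_\infty\le c$ whose coefficient matrices have least singular value at least $\lambda_e^2$ and whose solutions satisfy Assumption 1. This set is compact. On a neighborhood of it, the construction is smooth and takes values in $\Xi$. This gives $\kappa$ independent of $K$ and $N$. ∎

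## Appendix E. Proof of Corollary 1

Condition (E) gives case (ii) of Proposition 1 with $\lambda_e=\lambda_0$. By Theorem 2, it suffices to show $B_N\le C\bar\beta\sqrt N$.

Every episode $n\ge3$ is a TSRL episode with some prior in $\Xi$. Put $\tau_{ih}=r_{ih}+V_{h+1}^*(s_{i,h+1})-\phi_{ih}^\top\theta_h$. Then
$$\tilde\theta_{nh}-\theta_h=\Sigma_{nh}\Big[b_h-\Lambda_h\theta_h+\beta_n^{-1}\sum_{i<n}\phi_{ih}(\tau_{ih}+\delta_{ih})\Big]+\xi_{nh},$$
where $|\delta_{ih}|\le\|\tilde\theta_{n,h+1}-\theta_{h+1}\|$ and $\theta_{H+1}=0$.

The vectors $\phi_{ih}\tau_{ih}$ are martingale differences, so their sum has $L^2$ norm at most $C\sqrt n$. By (6), $\|\varsigma_{nh}\|_2\le C\bar\beta/n$. Applying (1) to the terms $\delta_{ih}$ and Cauchy–Schwarz to the others gives
$$\mathbb E\|\tilde\theta_{nh}-\theta_h\|\le\frac{C\bar\beta}{\sqrt n}+\chi\,\mathbb E\|\tilde\theta_{n,h+1}-\theta_{h+1}\|.$$
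Backward induction bounds the left side by $C\bar\beta/\sqrt n$.

A greedy action contributes at most $2\|\tilde\theta_{nh}-\theta_h\|$ to $G$, and the first two episodes contribute at most $C$ in expectation. Summing over $n$ and $h$ gives $\rho(\eta)\le C\bar\beta\sqrt N$ for every $\eta\in\Xi$. ∎
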